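# On the internal signature and minimal realizations of reciprocal behaviors with a prescribed number of gyrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hughes showed that each uncontrollable mode of a passive and reciprocal behavior costs one capacitor and one inductor in a network without gyrators, and noted that one storage element per mode suffices if gyrators are unrestricted. We solve the problem in between. For every passive and reciprocal behavior and every $g$, we find the least total number of capacitors and inductors in a realization with at most $g$ gyrators, with resistors and transformers unrestricted. For a reciprocal behavior with a proper transfer function, we also find all possible numbers of even and odd states in a realization whose departure from signature symmetry has rank at most $2g$. Hughes's bounds correspond to $g=0$.

## 1. Introduction

The numbers of capacitors and inductors needed to build a symmetric impedance from resistors, inductors, capacitors and transformers (an RLCT network) are governed by a Bezoutian matrix [4]. If that matrix has $\pi_0$ positive and $\nu_0$ negative eigenvalues, then $\pi_0$ capacitors and $\nu_0$ inductors are needed. The same integers count the even and odd states of a minimal signature symmetric realization [6, 7], and their sum is the McMillan degree $\delta$.

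An impedance does not record the uncontrollable modes of a network's driving-point behavior. Hughes characterized the behaviors of RLCT networks in [2]. In [1] he proved that $\zeta$ uncontrollable modes raise the two counts to $\pi_0+\zeta$ and $\nu_0+\zeta$, so that $\delta+2\zeta$ storage elements are needed. These bounds are attained, and they are the ones reported in the later survey [5]. They fail once gyrators are allowed (RLCTG networks): with enough gyrators, $\delta+\zeta$ storage elements suffice [1, Remark 10]. The classical work on minimizing the number of gyrators [8, 9] concerns nonsymmetric transfer functions and does not address uncontrollable modes. We know of no earlier result that determines how many of the $\zeta$ additional elements a given number of gyrators can remove.

This paper determines that number. Theorem 4 extends [1, Theorem 8] to a necessary and sufficient condition on the signature of a realization that is symmetric up to a term of rank $2g$. The condition involves the inertia of a bordered Bezoutian. Theorem 6 extends [1, Theorem 9] to networks with $g$ gyrators. It shows that a passive and reciprocal behavior needs exactly $\delta+2\zeta-\sigma_g$ storage elements, where $\sigma_g$ is defined by a rank condition on its differential equations. Theorem 7 evaluates $\sigma_g$ in the worst case, and in the generic strictly passive case. In particular, $\sigma_g\ge g\zeta/n$ for an $n$-port when $g\le n$.

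We use reactance extraction [7, 10], and we borrow from [2] the device of pairing uncontrollable states with unobservable ones. Lossless frequencies are removed in the manner of Brune [11], by a factorization similar to those in the tangential Schur algorithm [12]. A key step is to show that this removal never increases the number of gyrators, whichever network one starts from (Lemma 15).

## 2. Notation and preliminaries

For a real symmetric $M$, we write $\pi(M)$, $\nu(M)$, $\bar\pi(M)$ and $\bar\nu(M)$ for its numbers of positive, negative, nonnegative and nonpositive eigenvalues. A *signature matrix* is diagonal with entries $\pm1$. A *reflection* is a symmetric orthogonal matrix, so it is a signature matrix in some orthonormal basis. A *contraction* is a real matrix of spectral norm at most one. A star denotes the conjugate transpose, and $\mathrm j=\sqrt{-1}$.

Our behaviors are the sets of locally integrable weak solutions
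$$\mathcal B=\{(i,v)\mid P(\tfrac{d}{dt})i=Q(\tfrac{d}{dt})v\},\qquad P,Q\in\mathbb R^{n\times n}[\xi],\tag{1}$$
where $[P\ \ {-Q}]$ has normal rank $n$. After a unimodular row transformation, we may assume that this matrix is row reduced, with row degrees $\ell_1\ge\dots\ge\ell_n$. Put $\Delta=\sum\ell_k$. Let $\Phi(\xi)$ be the $n\times\Delta$ matrix with columns $\xi^m e_k$, $0\le m<\ell_k$, where $e_k$ is the $k$th unit vector. We call $\mathcal B$ *proper* if $Q$ is nonsingular and $Q^{-1}P$ is proper.

A *system matrix* is a square real matrix
$$S=\begin{bmatrix}A&B\\C&D\end{bmatrix}$$
acting on a Euclidean space $X\oplus U$. It *realizes* the behavior obtained by eliminating $x$ from $\dot x=Ax+Bu$, $y=Cx+Du$. We write $\mathcal R$ and $\mathcal N$ for its reachable and unobservable subspaces, and
$$H(\xi)=D+C(\xi I-A)^{-1}B,\qquad f_x(\xi)=C(\xi I-A)^{-1}x.$$
For a map $M$ defined on $X$, put $\hat M=\operatorname{diag}(M,I_U)$. If $M$ is symmetric, the *gyration index* of $(S,M)$ is
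$$\operatorname{gyr}(S,M)=\tfrac12\operatorname{rank}(S\hat M-\hat MS^T).$$
For a signature matrix $\Sigma$, the index vanishes precisely when $A\Sigma=\Sigma A^T$, $B=\Sigma C^T$ and $D=D^T$. This is signature symmetry. The numbers of even and odd states are $\pi(\Sigma)$ and $\nu(\Sigma)$.

Background facts are collected in notes A1–A3 and B1–B4 of the appendices.

## 3. Gyrators and minimality

We use the terms passive and reciprocal in the sense of [1, 2]. Only the following consequences are needed; see [2, Theorems 7 and 17] and [3].

**Lemma 1.** *The behavior (1) is reciprocal if and only if $PQ^T=QP^T$. It is passive if and only if it is the driving-point behavior of an RLCTG network. It is passive and reciprocal if and only if it is the driving-point behavior of an RLCT network.*

For reciprocal $\mathcal B$, define the symmetric $\Delta\times\Delta$ matrix $\mathrm{Bez}$ by
$$\frac{Q(z)P(w)^T-P(z)Q(w)^T}{z-w}=\Phi(z)\,\mathrm{Bez}\,\Phi(w)^T.$$
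This is the Bezoutian of [1], up to ordering and the deletion of zero rows and columns. Put
$$\pi_0=\pi(\mathrm{Bez}),\qquad \nu_0=\nu(\mathrm{Bez}),\qquad \delta=\pi_0+\nu_0,\qquad \zeta=\Delta-\delta.$$
Then $\zeta$ is the number of uncontrollable modes (note A2). The results that we extend are [1, Theorems 8 and 9]:

**Lemma 2.** *A signature symmetric realization of $\mathcal B$ has at least $\pi_0+\zeta$ even states and $\nu_0+\zeta$ odd states. An RLCT realization has at least $\pi_0+\zeta$ capacitors and $\nu_0+\zeta$ inductors.*

Our proofs do not use Lemma 2. We account for gyrators by bordering the Bezoutian.

**Definition 3.** A real matrix $V$ with $\Delta$ rows, and any number of columns, is a *$g$-channel matrix* if $\operatorname{normalrank}(\Phi V)\le g$. We write
$$\mathrm{Bez}_V=\begin{bmatrix}\mathrm{Bez}&V\\V^T&0\end{bmatrix}.$$

**Theorem 4.** *Let $\mathcal B$ in (1) be proper and reciprocal, and let $p,q,g$ be nonnegative integers. The following are equivalent.*

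1. *There are a realization $S$ of $\mathcal B$ and a signature matrix $\Sigma$ with $\pi(\Sigma)=p$, $\nu(\Sigma)=q$ and $\operatorname{gyr}(S,\Sigma)\le g$.*
2. *Some $g$-channel matrix $V$ satisfies*
$$p\ge\Delta-\nu(\mathrm{Bez}_V),\qquad q\ge\Delta-\pi(\mathrm{Bez}_V),\qquad p+q\ge2\Delta-\operatorname{rank}[\mathrm{Bez}\ \ V].\tag{2}$$

If $g=0$, then $V=0$, and (2) reduces to $p\ge\pi_0+\zeta$ and $q\ge\nu_0+\zeta$. For networks, passivity places a further restriction on $V$.

**Definition 5.** Let $\mathcal B$ be passive and reciprocal. A vector $x\in\mathbb R^\Delta$ is *damped* if $r=\Phi x$ satisfies
$$(1+\omega^2)\,r(\mathrm j\omega)r(\mathrm j\omega)^*\le\kappa\,\big(P(\mathrm j\omega)Q(\mathrm j\omega)^*+Q(\mathrm j\omega)P(\mathrm j\omega)^*\big)\tag{3}$$
for some constant $\kappa$ and all real $\omega$. We define
$$\sigma_g=\max_V\ \operatorname{rank}[\mathrm{Bez}\ \ V]-\delta,$$
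where $V$ ranges over the $g$-channel matrices with damped columns.

**Theorem 6.** *Let $\mathcal B$ in (1) be passive and reciprocal. Consider the RLCTG networks that have driving-point behavior $\mathcal B$ and contain at most $g$ gyrators.*

1. *If such a network has $p$ capacitors and $q$ inductors, then (2) holds for some $g$-channel matrix $V$.*
2. *The least value of $p+q$ among these networks is*
$$\delta+2\zeta-\sigma_g.$$
*It is attained with $p=\pi_0+\zeta-\lfloor\sigma_g/2\rfloor$ and $q=\nu_0+\zeta-\lceil\sigma_g/2\rceil$.*

To evaluate $\sigma_g$ for $0\le g\le n$, put
$$\beta_g(m)=g\lfloor m/n\rfloor+\min(g,\ m\bmod n).$$
This is the sum of the $g$ largest parts when $m$ is divided into $n$ integer parts as evenly as possible. We call a passive behavior *strictly passive* if its scattering matrix satisfies $\sup_\omega\|((P+Q)^{-1}(P-Q))(\mathrm j\omega)\|<1$.

**Theorem 7.** *Let $0\le g\le n$.*

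1. *Every passive and reciprocal behavior (1) satisfies*
$$\beta_g(\zeta)\le\sigma_g\le\min(\zeta,\ \ell_1+\dots+\ell_g).$$
*In particular, $\sigma_g\ge g\zeta/n$, and $n$ gyrators suffice to reach $\delta+\zeta$ storage elements.*
2. *For all $n\ge1$ and $\delta,\zeta\ge0$, some passive and reciprocal behavior has $\sigma_g=\beta_g(\zeta)$ for every $g\le n$.*
3. *For given $n,\pi_0,\nu_0,\zeta$, a generic strictly passive and reciprocal behavior has*
$$\sigma_g=\min\big(\zeta,\ \beta_g(\delta+\zeta)\big).$$
*Here generic means outside a proper algebraic subset of the state-space parameters specified in the proof.*

These theorems are proved in Section 5, using the results of Section 4.

**Example 8.** Let $F=\operatorname{diag}(\xi+1,\xi+2)$, $P=(\xi+1)F$ and $Q=\xi F$, so that $\delta=\zeta=2$. The 1-channel matrix given by $\Phi V=\left[\begin{smallmatrix}1&\xi\\1&\xi\end{smallmatrix}\right]$ turns (2) into $p\ge2$, $q\ge0$, $p+q\ge4$. So four states suffice for gyration index one. However, (3) holds only for $r\in\xi\mathbb R^2$, which gives $\sigma_1=1$. Networks with $0$, $1$ and $2$ gyrators therefore need exactly $6$, $5$ and $4$ storage elements. Thus condition (3) cannot be omitted.

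**Remark 9.** The maximum in Definition 5 is attained when the columns of $\Phi V$ are $\xi^m r_k(\xi)$, with $1\le k\le g$ and $0\le m<m_k$, for some polynomial vectors $r_k$ (see the proof of Theorem 6). For fixed lengths $m_k\le\ell_1$, the admissible $V$ form a linear space. So $\sigma_g$ is obtained from finitely many generic ranks.

For $g\ge1$, Theorem 6 gives the least total and one way of dividing it between capacitors and inductors. It does not list every pair $(p,q)$ that a network can attain.

## 4. Width and lossless extraction

**Definition 10.** Let $S$ be a system matrix and $\mathcal V\subseteq X$ a subspace. Put
$$\mathcal V^\circ=\{x\in\mathcal V\mid Ax\in\mathcal V,\ Cx=0\}.$$
The *width* of $\mathcal V$ is $\operatorname{wd}(\mathcal V)=\dim\mathcal V-\dim\mathcal V^\circ$. We write $\rho(\mathcal V)$ for the dimension over $\mathbb R(\xi)$ of the span of $\{f_x\mid x\in\mathcal V\}$. A *chain* is a sequence $x,Ax,\dots,A^{m-1}x$ whose terms, except possibly the last, lie in $\ker C$.

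Since $f_{Ax}=\xi f_x-Cx$, the span of a chain has $\rho\le1$.

Networks will be represented by contractions (note B2). For a contraction $S$, let $\mathcal W(S)$ be the set of locally integrable $(u,y)$ for which some locally absolutely continuous $x$ satisfies
$$\begin{bmatrix}b\\y\end{bmatrix}=S\begin{bmatrix}a\\u\end{bmatrix},\qquad a=\frac{x-\dot x}{\sqrt2},\quad b=\frac{x+\dot x}{\sqrt2}.\tag{4}$$
We call $S$ *stable* if the eigenvalues of $A$ lie in the open unit disc. In that case $\|H(z)\|\le1$ for $|z|=1$, and (4) is equivalent to an ordinary state-space system, whose system matrix we denote by $\tilde S$ (note B3). For a stable contraction we define the subspace
$$\mathcal D=\{x\in X\mid \exists\kappa:\ f_x(z)f_x(z)^*\le\kappa(I-H(z)H(z)^*)\text{ for all }|z|=1\},$$
which contains $\mathcal N$, and the integer
$$e_g(S)=\min\{\operatorname{codim}(\mathcal V+\mathcal R)\mid\mathcal V\subseteq\mathcal D,\ \operatorname{wd}(\mathcal V)\le g\}.$$

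If $S$ is observable and $H$ is symmetric, then $\Pi$ denotes the unique symmetric matrix with $\operatorname{gyr}(S,\Pi)=0$. Its image is $\mathcal R$ (note A2).

The goal of this section is the following theorem.

**Theorem 11.** *Let $S$ be a stable contraction with symmetric $H$. Put $e=e_g(S)$ and $\sigma=\operatorname{codim}\mathcal R-e$.*

1. *$\mathcal D+\mathcal R=X$.*
2. *If $\operatorname{gyr}(S,\Sigma)\le g$ for some reflection $\Sigma$, then $\dim\mathcal N\ge e$.*
3. *If $S$ is observable, then there are a contraction $S^\sharp$ and a reflection $\Sigma^\sharp$ with $\mathcal W(S^\sharp)=\mathcal W(S)$, $\operatorname{gyr}(S^\sharp,\Sigma^\sharp)\le g$, and*
$$\pi(\Sigma^\sharp)=\pi(\Pi)+e+\lceil\sigma/2\rceil,\qquad\nu(\Sigma^\sharp)=\nu(\Pi)+e+\lfloor\sigma/2\rfloor.$$

The proof needs four lemmas. The first two apply to arbitrary system matrices.

**Lemma 12.** *Let $S$ be a system matrix and $\mathcal V\subseteq X$ a subspace.*

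*(a) $\rho(\mathcal V)\le\operatorname{wd}(\mathcal V)$.*

*(b) $\mathcal V$ lies in a subspace of width at most $\rho(\mathcal V)$. If $S$ is a stable contraction and $\mathcal V\subseteq\mathcal D$, this subspace can be chosen inside $\mathcal D$.*

*Suppose further that $S$ is observable, and let $k=\operatorname{wd}(\mathcal V)$.*

*(c) $\mathcal V$ has a basis made of $k$ chains. It also has a basis matrix $V$ such that $\left[\begin{smallmatrix}AV-V\Lambda\\CV\end{smallmatrix}\right]$ has rank at most $k$ for some real diagonal $\Lambda$.*

*(d) $\mathcal V\cap\mathcal R$ has a complement in $\mathcal V$ of width at most $k$.*

**Proof.** (a) Extend $x\mapsto f_x$ linearly over $\mathbb R(\xi)$ to the span of $\mathcal V$. Its kernel contains $(\xi I-A)\mathcal V^\circ$, whose span has dimension $\dim\mathcal V^\circ$.

(b) Let $\mathcal L$ be the $\mathbb R(\xi)$-span of the $f_x$ with $x\in\mathcal V$. Let $\mathcal V_1=\{x\mid f_x\in\mathcal L\}$, intersected with $\mathcal D$ for the second assertion. If $x\in\mathcal V_1$ and $Cx=0$, then $f_{Ax}=\xi f_x$, so $Ax\in\mathcal V_1$. Hence $\operatorname{wd}(\mathcal V_1)=\dim C\mathcal V_1$. This is at most $\dim\mathcal L$, because $Cx=\lim_{\xi\to\infty}\xi f_x(\xi)$.

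(c) Choose a surjection $t:\mathcal V\to\mathbb R^k$ with kernel $\mathcal V^\circ$. The maps $A_v:\mathcal V\to\mathcal V$ that agree with $A$ on $\mathcal V^\circ$ form one class under output injection through $t$. The pair $(t,A_v)$ is observable, since an $A_v$-invariant subspace of $\mathcal V^\circ$ lies in $\mathcal N=0$. Its dual Brunovský form gives the chains. By pole placement, we can instead choose $A_v$ with distinct real eigenvalues. Let $V$ and $\Lambda$ hold its eigenvectors and eigenvalues. The stated matrix then annihilates the coordinate vectors of all elements of $\mathcal V^\circ$.

(d) Suppose that $0\ne x\in\mathcal V\cap\mathcal R$. Choose a real $\mu$, not an eigenvalue of $A$, with $f_x(\mu)\ne0$. A suitable entry of $x'\mapsto f_{x'}(\mu)$ is a linear functional $\phi$ with $\phi(x)\neq0$, and $\phi(Ax')=\mu\phi(x')$ whenever $Cx'=0$. Put $\mathcal V_1=\mathcal V\cap\ker\phi$. Then $\mathcal V_1^\circ\supseteq\mathcal V^\circ\cap\ker\phi$, so $\operatorname{wd}(\mathcal V_1)\le k$. Also $\mathcal V_1+\mathcal R=\mathcal V+\mathcal R$. Repeat until the intersection with $\mathcal R$ is zero. ∎

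**Lemma 13.** *Let $S$ have symmetric $H$, and let $\Sigma$ be a reflection with $\operatorname{gyr}(S,\Sigma)\le g$. Let $L$ map $S$ onto its observable quotient $S_o$ (note A1), and let $\Pi$ be the matrix associated with $S_o$. Then $\mathcal V=\operatorname{im}(L\Sigma L^T-\Pi)$ has width at most $g$ for $S_o$. If $Y$ is a basis matrix of $\mathcal V^\perp$, then*
$$\pi(\Sigma)\ge\bar\pi(Y^T\Pi Y),\qquad\nu(\Sigma)\ge\bar\nu(Y^T\Pi Y),\qquad\dim\mathcal N\ge\operatorname{codim}(\mathcal V+\operatorname{im}\Pi).$$

**Proof.** Put $E=L\Sigma L^T-\Pi$. Since $\hat LS=S_o\hat L$ and $S_o\hat\Pi$ is symmetric,
$$\Omega:=\hat L(S\hat\Sigma-\hat\Sigma S^T)\hat L^T=\begin{bmatrix}A_oE-EA_o^T&-EC_o^T\\C_oE&0\end{bmatrix}.$$
As $EY=0$, we have
$$\hat Y^T\Omega=\begin{bmatrix}Y^TA_oE&0\\C_oE&0\end{bmatrix},\qquad\hat Y^T\Omega\hat Y=0.$$
The first of these matrices has rank $\operatorname{wd}(\mathcal V)$, and so does $\Omega\hat Y$, because $\Omega$ is skew. Frobenius's rank inequality gives $2\operatorname{wd}(\mathcal V)\le\operatorname{rank}\Omega\le2g$.

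Next, $Y^T\Pi Y=(L^TY)^T\Sigma(L^TY)$, and $L^TY$ is injective. So the form $\Sigma$ is nonnegative on a subspace of dimension $\bar\pi(Y^T\Pi Y)$. Since $\Sigma$ is nonsingular, this gives the first inequality. The second follows in the same way.

Finally, $L\Sigma L^T$ vanishes on $\ker E\cap\ker\Pi=(\mathcal V+\operatorname{im}\Pi)^\perp$. Hence $\Sigma L^T$ maps this space injectively into $\ker L=\mathcal N$. ∎

The remaining two lemmas remove a lossless reciprocal section from a contraction.

**Definition 14.** A *splitting* of a contraction $S$ consists of an orthogonal decomposition $X=X_1\oplus X_0$, a reflection $\Sigma_0$ of $X_0$, and a subspace $\mathcal Z\subseteq X_0\oplus U$, such that:

- the projection of $\mathcal Z$ to $X_0$ is onto;
- with $\Gamma=\operatorname{diag}(I_{X_1},\Sigma_0,I_U)$, the map $\Gamma S$ restricts to a reflection $\Theta$ of $\mathcal Z$.

Let $U'$ be the orthogonal complement of $\mathcal Z$ in $X_0\oplus U$. A contraction that maps a subspace isometrically onto itself also preserves its orthogonal complement. Hence
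$$S=\Gamma(S'\oplus\Theta)\tag{5}$$
for a contraction $S'$ on $X_1\oplus U'$, which we call the *remainder*. Objects associated with $S'$ carry a prime. In Lemmas 15 and 16, the subscripts $0$ and $1$ on vectors denote components in $X_0$ and $X_1$.

**Lemma 15.** *Let $S'$ be the remainder of a splitting of $S$.*

*(a) $\operatorname{gyr}(S,M'\oplus\Sigma_0)=\operatorname{gyr}(S',M')$ for every symmetric $M'$ on $X_1$.*

*(b) For every reflection $\Sigma$ of $X$, there is a reflection $\Sigma'$ of $X_1$ with*
$$\pi(\Sigma')\le\pi(\Sigma),\qquad\nu(\Sigma')\le\nu(\Sigma),\qquad\operatorname{gyr}(S',\Sigma')\le\operatorname{gyr}(S,\Sigma).$$

*(c) $\mathcal W(S)$ is unchanged if $S'$ in (5) is replaced by a contraction, of any state dimension, with the same set $\mathcal W(S')$.*

*Moreover, every contraction has a splitting whose remainder is stable and satisfies $\mathcal W(S')=\mathcal W(S)$.*

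**Proof.** (a) With $M=M'\oplus\Sigma_0$, equation (5) gives
$$S\hat M=\Gamma(S'\hat M'\oplus\Theta)\Gamma,\tag{6}$$
and $\Theta$ is symmetric.

(b) Let $\mathcal G=\{x\in X\mid(\Sigma x)_0=\Sigma_0x_0\}$. Because $\Sigma$ and $\Sigma_0$ are involutions, $\mathcal G$ is $\Sigma$-invariant. Note B1, applied to $\operatorname{diag}(I,\Sigma_0)\Sigma$, shows that $\mathcal G$ projects onto $X_1$. For $x\in\mathcal G$ we have $|(\Sigma x)_1|=|x_1|$. Thus $\Sigma'x_1=(\Sigma x)_1$ defines an orthogonal involution $\Sigma'$ of $X_1$. It is a quotient of $\Sigma|_{\mathcal G}$, which proves the first two inequalities.

Put $M=\Sigma'\oplus\Sigma_0$. Since $M$ and $\Sigma$ agree on $\mathcal G$, the skew forms defined by $S\hat M-\hat MS^T$ and $S\hat\Sigma-\hat\Sigma S^T$ agree on $\mathcal G\oplus U$. By (6), the first form has $\Gamma\mathcal Z$ in its kernel. Also $U+\Gamma\mathcal Z=X_0\oplus U$, so
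$$(\mathcal G\oplus U)+\Gamma\mathcal Z=X\oplus U.$$
The rank of the first form therefore equals the rank of its restriction to $\mathcal G\oplus U$. This is at most the rank of the second form.

(c) In (4), write $(a_0,u)=u'+k$ and $(\Sigma_0b_0,y)=y'+l$, with $u',y'\in U'$ and $k,l\in\mathcal Z$. Then (4) becomes $(b_1,y')=S'(a_1,u')$ and $l=\Theta k$. Eliminating $x_1$ leaves conditions that involve $S'$ only through $(u',y')\in\mathcal W(S')$.

For the last assertion, let $X_0$ be the real span of the real and imaginary parts of the eigenvectors of $A$ with eigenvalues of modulus one. Since $S$ is a contraction, $A$ acts orthogonally on $X_0$, and $C$ vanishes there. The real normal form of an orthogonal matrix shows that $A|_{X_0}=\Sigma_0\Theta$ for two reflections $\Sigma_0,\Theta$. Take $\mathcal Z=X_0$. Then $S=S'\oplus A|_{X_0}$, so $S'$ is stable and $\mathcal W(S')=\mathcal W(S)$. ∎

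**Lemma 16.** *Let $S$ be a stable contraction with symmetric $H$, and suppose that $\|H(z_*)\|=1$ for some $|z_*|=1$. Then $S$ has a splitting with $\mathcal Z\ne0$ such that $S'$ is stable, $H'$ is symmetric, and*
$$\mathcal D=\mathcal D',\qquad\mathcal N=\mathcal N',\qquad\mathcal R=\mathcal R'\oplus X_0,\qquad e_g(S)=e_g(S').$$

**Proof.** **Step 1: the splitting.** We will choose a vector $u_*\ne0$ and put $x_*=(z_*I-A)^{-1}Bu_*$ and $h_*=(x_*,u_*)$. Then $Sh_*=(z_*x_*,H(z_*)u_*)$. The spaces $X_0$ and $\mathcal Z$ will be spanned by the real and imaginary parts of $x_*$ and $h_*$, respectively.

If $z_*=\pm1$, choose a real $u_*$ with $H(z_*)u_*=\epsilon u_*$, where $\epsilon=\pm1$. With $\Sigma_0=\epsilon z_*I$, we get $\Gamma Sh_*=\epsilon h_*$.

Otherwise, the symmetry of $H$ makes $u\mapsto\overline{H(z_*)u}$ an antilinear involution of the nonzero space $\ker(I-H(z_*)^*H(z_*))$. Let $u_*$ be a nonzero fixed vector, so that $Sh_*=(z_*x_*,\bar u_*)$. Then $|Sh_*|=|h_*|$, and hence $S^TSh_*=h_*$. In particular $(Sh_*)^TSh_*=h_*^Th_*$, which reads
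$$(z_*-\bar z_*)\,z_*x_*^Tx_*=u_*^Tu_*-\overline{u_*^Tu_*}.$$
So $z_*x_*^Tx_*$ is real. Writing $z_*^{1/2}x_*=\eta+\mathrm j\eta'$ with $\eta,\eta'$ real, we obtain $\eta^T\eta'=0$. Define a reflection of $X_0$ by $\Sigma_0\eta=\eta$ and $\Sigma_0\eta'=-\eta'$. Then $\Sigma_0z_*x_*=\bar x_*$, so $\Gamma Sh_*=\bar h_*$. Thus $\Gamma S$ is an involution of $\mathcal Z$. It is isometric there because $\mathcal Z\subseteq\ker(I-S^TS)$.

In both cases we have a splitting, with $X_0\subseteq\mathcal R$ and $S^TSh_*=h_*$. By (5), for $x,x^+\in X_1$,
$$S(x,0)=(x^+,0)\iff S'(x,0)=(x^+,0),\tag{7}$$
and the same equivalence holds for $S^T$ and $S'^T$. An eigenvector of $A'$ with eigenvalue of modulus one would lie in $\ker C'$. By (7), it would then be such an eigenvector of $A$. So $S'$ is stable.

**Step 2: $H'$ and $\mathcal D'$.** For $|z|=1$, let $\mathcal T_z$ be the set of complex vectors $h=(\lambda,w)$ with $A^T\lambda+C^Tw=z\lambda$. Here $w$ is arbitrary, $S^Th=(z\lambda,H(z)^Tw)$, and $\lambda^Tx=w^Tf_x(z)$. Consequently, $x\in\mathcal D$ if and only if, for some $\kappa$,
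$$|\lambda^Tx|^2\le\kappa(|h|^2-|S^Th|^2)\quad\text{for all }h\in\mathcal T_z,\ |z|=1.\tag{8}$$
The vector $Sh_*$ lies in $\mathcal T_{\bar z_*}$ and makes the right side zero. So $x_*^Tx=0$ for all $x\in\mathcal D$, that is, $\mathcal D\subseteq X_1$.

Write $\Gamma h=h'+k$, with $h'$ and $k$ in the complexifications of $X_1\oplus U'$ and $\mathcal Z$. Then $S^Th=S'^Th'+\Theta k$. Hence $h\in\mathcal T_z$ if and only if $h'\in\mathcal T'_z$ and
$$z\Sigma_0k_0-(\Theta k)_0=(S'^Th')_0-z\Sigma_0h'_0.$$
Since $k\mapsto k_0$ is onto, the left side is a surjective function of $k$ for large $|z|$, and so for all but finitely many $z$. For those $z$ on the unit circle, $h\mapsto h'$ maps $\mathcal T_z$ onto $\mathcal T_z'$.

This map preserves $\lambda_1$, and $|h|^2-|S^Th|^2=|h'|^2-|S'^Th'|^2$. So (8) gives $\mathcal D=\mathcal D'$, the exceptional points being covered by continuity.

For two vectors $h,\check h\in\mathcal T_z$, computing $(\Gamma\check h)^TS^Th$ in the two decompositions gives
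$$z\check\lambda_0^T\Sigma_0\lambda_0+\check w^TH(z)^Tw=\check w'^TH'(z)^Tw'+\check k^T\Theta k,$$
where $w'$ is the $U'$-component of $h'$. The terms not involving $H'$ are symmetric in $h$ and $\check h$. Hence $H'$ is symmetric.

**Step 3: the other invariants.** By (7), a subspace of $X_1$ has the same width for $S$ and $S'$. Now $\mathcal N$ is the largest subspace of width zero, and $\mathcal N\subseteq\mathcal D\subseteq X_1$. So $\mathcal N=\mathcal N'$. Similarly, $\mathcal R^\perp\subseteq X_1$ is the unobservable subspace of $S^T$, and therefore also that of $S'^T$. So $\mathcal R=\mathcal R'\oplus X_0$. It follows that $e_g(S)=e_g(S')$. ∎

**PROOF OF THEOREM 11.** We first treat the case without lossless frequencies, and then reduce the general case to it.

**Case (a): $\|H(z)\|<1$ for all $|z|=1$.** This includes the case $U=0$. Here $\mathcal D=X$, which gives assertion 1. Assertion 2 follows from Lemma 13, because $L^{-1}\mathcal V$ has the same width as $\mathcal V$, and
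$$\operatorname{codim}(L^{-1}\mathcal V+\mathcal R)=\operatorname{codim}(\mathcal V+\operatorname{im}\Pi).$$

For assertion 3, we work with the ordinary system $\tilde S$, which has the same widths and the same $\mathcal R$ (note B3). By Lemma 12(d), there is a subspace $\mathcal V$ with
$$\operatorname{wd}(\mathcal V)\le g,\qquad\mathcal V\cap\mathcal R=0,\qquad\dim\mathcal V=\sigma.$$
Choose a complement $X_u\supseteq\mathcal V$ of $\mathcal R$. With respect to $\mathcal R\oplus X_u$, the system $\tilde S$ reads
$$\dot x_r=A_rx_r+A_{ru}x_u+B_ru,\qquad\dot x_u=A_ux_u,\qquad y=C_rx_r+C_ux_u+D_ru.$$
The matrix $A_u$ is Hurwitz. On $\mathcal V^\circ$, formed with respect to $\tilde S$, the maps $A_{ru}$ and $C_u$ vanish and $A_u$ takes values in $\mathcal V$.

By note B4, we can choose the basis of $\mathcal R$ so that $(A_r,B_r,C_r,D_r)$ is signature symmetric with respect to some $\Sigma_r$, and so that
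$$|u|^2-|C_rx_r+D_ru|^2-2x_r^T(A_rx_r+B_ru)\tag{9}$$
is positive definite in $(x_r,u)$. By uniqueness, $\Pi=\operatorname{diag}(\Sigma_r,0)$ in these coordinates.

Next choose $W\ge0$ on $X_u$ with $\ker W=\mathcal V^\circ$, and solve $KA_u+A_u^TK=-W$. By observability, $\mathcal V^\circ$ contains no nonzero $A_u$-invariant subspace, so $K>0$. Take $K$-orthonormal coordinates $x_u=(x_1,x_2,x_3)$ in which $x_1$ parametrizes $\mathcal V^\circ$ and $(x_1,x_2)$ parametrizes $\mathcal V$. Then $x_2$ has at most $g$ entries, $x_3$ has $e$ entries, and
$$A_u+A_u^T=-\operatorname{diag}(0,W'),\qquad W'>0\text{ on }(x_2,x_3).$$
Partition $A_u=(A_{kl})$, $A_{ru}=[0\ \ A_{r2}\ \ A_{r3}]$ and $C_u=[0\ \ C_2\ \ C_3]$. We have $A_{31}=0$, and hence $A_{13}=0$. Also $A_{11}$ is skew, and $A_{33}+A_{33}^T<0$. After an orthogonal change of $x_1$, the matrix $A_{11}$ is block diagonal, with $2\times2$ skew blocks followed by at most one scalar zero.

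Now adjoin a state $x_4\in\mathbb R^e$, and consider for $\varepsilon>0$ the system
$$\begin{aligned}\dot x_r&=A_rx_r+\varepsilon A_{ru}x_u+B_ru,&\qquad \dot x_u&=A_ux_u,\\ \dot x_4&=A_{33}^Tx_4+\varepsilon(A_{r3}^T\Sigma_rx_r+C_3^Tu),& y&=C_rx_r+\varepsilon C_ux_u+D_ru.\end{aligned}\tag{10}$$
Its behavior is $\mathcal W(S)$, because $x_4$ affects no other variable and $\varepsilon$ only rescales $x_u$.

Along (10), the quadratic form $|u|^2-|y|^2-2x^T\dot x$ does not depend on $x_1$, for any $\varepsilon$. At $\varepsilon=0$ it is positive definite in the remaining variables $(x_r,x_2,x_3,x_4,u)$, by (9) and the properties of $A_u$. It is therefore nonnegative for small $\varepsilon>0$. Fix such an $\varepsilon$. By note B3, (10) is equivalent to (4) for some contraction $S^\sharp$.

Let $\Sigma_v=\operatorname{diag}(1,-1,1,\dots)$ act on $(x_1,x_2)$, and let $\Sigma_1$ be its block on $x_1$. Then $\Sigma_1A_{11}$ is symmetric. Put
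$$\Sigma^\sharp=\operatorname{diag}\left(\Sigma_r,\ \Sigma_v,\ \begin{bmatrix}0&I_e\\I_e&0\end{bmatrix}\right).$$
This reflection has the required inertia. For two vectors $(x,u)$ and $(\check x,\check u)$ with $x_2=\check x_2=0$, equations (10) give
$$\begin{aligned}\check x^T\Sigma^\sharp\dot x+\check u^Ty={}&\check x_r^T\Sigma_r(A_rx_r+B_ru)+\check u^T(C_rx_r+D_ru)\\&+\check x_1^T\Sigma_1A_{11}x_1+\check x_4^TA_{33}x_3+\check x_3^TA_{33}^Tx_4\\&+\varepsilon\big(\check x_r^T\Sigma_rA_{r3}x_3+\check x_3^TA_{r3}^T\Sigma_rx_r+\check u^TC_3x_3+\check x_3^TC_3^Tu\big).\end{aligned}$$
Each line is symmetric in the two vectors. So the skew part of this bilinear form vanishes on a subspace of codimension at most $g$, and has rank at most $2g$. Since $\Sigma^\sharp$ is an involution, that rank is twice the gyration index of (10). By note B3, $\operatorname{gyr}(S^\sharp,\Sigma^\sharp)\le g$.

**Case (b): the general case.** We use induction on $\dim(X\oplus U)$. If case (a) does not apply, take the splitting of Lemma 16. Its remainder $S'$ is smaller than $S$ and has the same $e$ and $\sigma$.

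Assertion 1 for $S$ follows at once from assertion 1 for $S'$. For assertion 2, Lemma 15(b) gives a reflection $\Sigma'$ with $\operatorname{gyr}(S',\Sigma')\le g$. So $\dim\mathcal N=\dim\mathcal N'\ge e$.

For assertion 3, the remainder $S'$ is observable, and $\Pi=\Pi'\oplus\Sigma_0$ by Lemma 15(a) and uniqueness. Let $(S'^\sharp,\Sigma'^\sharp)$ be given by the induction hypothesis. Define $S^\sharp$ by substituting $S'^\sharp$ for $S'$ in (5), and put $\Sigma^\sharp=\Sigma'^\sharp\oplus\Sigma_0$. Parts (a) and (c) of Lemma 15 give the required properties. ∎

## 5. Gyrators and minimality, proof of Theorems 4, 6 and 7

**PROOF OF THEOREM 4.** Let $S_o$ be the observable realization of $\mathcal B$ in the basis of note A1, so that $Qf_x=\Phi x$ and $\Pi=\mathrm{Bez}$. Then $V$ is a $g$-channel matrix if and only if $\mathcal V=\operatorname{im}V$ has $\rho(\mathcal V)\le g$. Let $Y$ be a basis matrix of $\mathcal V^\perp$, and put $e=\dim(\mathcal V^\perp\cap\ker\Pi)$. By note A3, (2) is equivalent to
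$$p\ge\bar\pi(Y^T\Pi Y),\qquad q\ge\bar\nu(Y^T\Pi Y),\qquad p+q\ge\Delta+e.\tag{11}$$
So Lemmas 13 and 12(a) give $1\Rightarrow2$.

For $2\Rightarrow1$, observe that appending columns to $V$ cannot increase any right side in (2). By Lemma 12(b), we may therefore assume that $\operatorname{wd}(\mathcal V)\le g$. Since (11) depends only on $\mathcal V$, we may also take $V$ to be the basis matrix of Lemma 12(c).

For any real diagonal $\Xi$, put $M=\Pi+V\Xi V^T$. Then
$$S_o\hat M=S_o\hat\Pi+\begin{bmatrix}V\Lambda\Xi V^T&0\\0&0\end{bmatrix}+\begin{bmatrix}A_oV-V\Lambda\\C_oV\end{bmatrix}\Xi\,[V^T\ \ 0].$$
The first two terms are symmetric, and the third has rank at most $g$. Hence $\operatorname{gyr}(S_o,M)\le g$.

We now choose $\Xi$ so that $\bar\pi(M)\le p$ and $\bar\nu(M)\le q$. Take $Z$ with $V^TZ=I$. The matrix $[Y\ Z]^TM[Y\ Z]$ is obtained from $Y^T\Pi Y$ by adjoining one row and column at a time, and $\Xi$ lets us choose each new diagonal entry freely. There are two kinds of step.

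- If the off-diagonal part of the new column is outside the image of the current matrix, then $\bar\pi$ and $\bar\nu$ are unchanged.
- Otherwise, we choose the new diagonal entry so that its Schur complement is nonzero. Depending on the sign chosen, this adds one to either $\bar\pi$ or $\bar\nu$.

In both cases, every null vector of the enlarged matrix has last entry zero. So, whatever signs are chosen, $\ker M\subseteq\mathcal V^\perp$. This gives $\ker M=\mathcal V^\perp\cap\ker\Pi$, and
$$\bar\pi(M)+\bar\nu(M)=\Delta+e\le p+q.$$
Before any step of the second kind, we therefore have $\bar\pi+\bar\nu<p+q$. Hence we can choose each sign so as to preserve $\bar\pi\le p$ and $\bar\nu\le q$, which hold initially by (11).

Let $N$ be a basis matrix of $\ker M$. The matrix $\left[\begin{smallmatrix}M&N\\N^T&0\end{smallmatrix}\right]$ is nonsingular, with $\bar\pi(M)$ positive and $\bar\nu(M)$ negative eigenvalues. Append diagonal entries $\pm1$ to obtain a nonsingular symmetric $\Sigma$ with inertia $(p,q)$ and leading block $M$.

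Extend $S_o$ to a system matrix $S$ with $p+q$ states, in which the new states affect neither the old states nor the output. Then $S$ realizes $\mathcal B$, however the rows for the new states are chosen. The submatrix of $S\hat\Sigma$ on the old states and $U$ is $S_o\hat M$. Since $\hat\Sigma$ is nonsingular, the new rows of $S\hat\Sigma$ can be assigned freely. Choose them to be zero in the new columns, and to equal the transposes of the new columns elsewhere. Then
$$\operatorname{gyr}(S,\Sigma)=\operatorname{gyr}(S_o,M)\le g.$$
A change of state basis turns $\Sigma$ into a signature matrix. ∎

**PROOF OF THEOREM 6.** Introduce the wave variables
$$u=(v+i)/\sqrt2,\qquad y=(v-i)/\sqrt2.\tag{12}$$
In these variables, $\mathcal B$ becomes the behavior $\mathcal B_w$ defined by $P_w=(P-Q)/\sqrt2$ and $Q_w=(P+Q)/\sqrt2$. This pair is row reduced, with the same row degrees and the same Bezoutian as $(P,Q)$. On the imaginary axis,
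$$Q_wQ_w^*-P_wP_w^*=PQ^*+QP^*.\tag{13}$$

We first show that
$$e_g(S)=\zeta-\sigma_g\tag{14}$$
for every stable contraction $S$ with $\mathcal W(S)=\mathcal B_w$. The system $\tilde S$ realizes $\mathcal B_w$, so $\mathcal B_w$ is proper. Let $L$ map $\tilde S$ onto its observable quotient, in the basis of note A1. With $z=(1+\xi)/(1-\xi)$, note B3 gives
$$H(z)=Q_w(\xi)^{-1}P_w(\xi),\qquad\sqrt2\,Q_w(\xi)f_x(z)=(1-\xi)\Phi(\xi)Lx.$$
In particular, $H$ is symmetric. By (13), $x\in\mathcal D$ if and only if $Lx$ is damped. Also, $\rho(\mathcal V)\le g$ if and only if $L\mathcal V$ is the image of a $g$-channel matrix.

By Lemma 12(a) and (b), we may replace $\operatorname{wd}$ by $\rho$ in the definition of $e_g(S)$. We may also assume that $\mathcal V\supseteq\mathcal N$, since adding $\mathcal N$ changes neither $\rho(\mathcal V)$ nor the inclusion in $\mathcal D$. As $L\mathcal R=\operatorname{im}\mathrm{Bez}$, equation (14) follows.

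Now consider a network realizing $\mathcal B$ with $p$ capacitors, $q$ inductors and at most $g$ gyrators. By note B2 and Lemma 15, there are a stable contraction $S$ and a reflection $\Sigma$ with
$$\mathcal W(S)=\mathcal B_w,\qquad\pi(\Sigma)\le p,\qquad\nu(\Sigma)\le q,\qquad\operatorname{gyr}(S,\Sigma)\le g.$$
By note B3, Theorem 4 applies to $(\tilde S,\Sigma)$, and this proves assertion 1. By Theorem 11 and (14),
$$p+q\ge\dim X=\Delta+\dim\mathcal N\ge\Delta+\zeta-\sigma_g=\delta+2\zeta-\sigma_g.$$

Conversely, Lemma 1 provides some network realizing $\mathcal B$, and hence a stable contraction $S$ with $\mathcal W(S)=\mathcal B_w$. Its compression to $\mathcal N^\perp\oplus U$ is its observable quotient, which is again a stable contraction with the same $\mathcal W$. So we may take $S$ to be observable. Then $\operatorname{codim}\mathcal R=\zeta$, and $\Pi$ is congruent to $\mathrm{Bez}$ by notes A2 and B3. Apply assertion 3 of Theorem 11, with $e=\zeta-\sigma_g$ and $\sigma=\sigma_g$. Note B2 then gives a network with the stated numbers of elements.

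The claim in Remark 9 follows by applying Lemma 12(c), for $\tilde S$, to a subspace attaining $e_g(S)$. ∎

**PROOF OF THEOREM 7.** **Assertion 1.** Let $S$ be an observable stable contraction with $\mathcal W(S)=\mathcal B_w$. Since $\rho(\mathcal D)\le n$, Lemma 12(b) and (c) show that $\mathcal D$ is spanned by $n$ chains, some possibly empty. Add these chains to $\mathcal R$ one at a time, always choosing one that raises the dimension most. The increments satisfy $d_1\ge\dots\ge d_n\ge0$. They sum to $\zeta$, because $\mathcal D+\mathcal R=X$.

Write $\zeta=mn+s$ with $0\le s<n$, and let $g\ge1$. If $d_g>m$, then $d_1+\dots+d_g\ge gm+g$. If $d_g\le m$, then $d_1+\dots+d_g\ge\zeta-(n-g)m=gm+s$. The first $g$ chains span a subspace of $\mathcal D$ with $\rho\le g$, so $\sigma_g\ge\beta_g(\zeta)$.

For the upper bound, $\sigma_g\le\zeta$ is clear. If $V$ is a $g$-channel matrix, then some $g$ rows of $\Phi V$ span its row space over $\mathbb R(\xi)$. A real combination of the columns of $\Phi V$ is determined by its entries in those rows. Hence $\operatorname{rank}V\le\ell_1+\dots+\ell_g$.

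**Assertion 2.** Divide $\zeta$ into parts $\zeta_1,\dots,\zeta_n$ as evenly as possible, and choose Hurwitz polynomials $F_k$ of degree $\zeta_k$. Choose strictly proper LC impedances $\alpha_k/\chi_k$, possibly zero, in lowest terms and with $\sum\deg\chi_k=\delta$.

The one-port $F_k(\frac d{dt})(v-i)=0$ has stable modes and zero scattering function, so it is passive by notes B2–B4. Connect it in series with the Foster network for $\alpha_k/\chi_k$. Since $F_k$ and $\chi_k$ are coprime, the resulting $n$ uncoupled ports have
$$P=\operatorname{diag}\big(F_k(\chi_k+\alpha_k)\big),\qquad Q=\operatorname{diag}(F_k\chi_k).$$
On the imaginary axis, $PQ^*+QP^*=2\operatorname{diag}(|F_k\chi_k|^2)$. All roots of $\chi_k$ lie on that axis, so (3) forces $\chi_k$ to divide the $k$th entry of $r$. That entry therefore lies in a space of dimension $\zeta_k$. The row argument above now gives $\sigma_g\le\beta_g(\zeta)$, and assertion 1 gives equality.

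**Assertion 3.** Put $\Pi=\operatorname{diag}(I_{\pi_0},-I_{\nu_0},0_\zeta)$. Let $\mathcal P$ be the linear space of system matrices with $n$ inputs that satisfy $\operatorname{gyr}(S,\Pi)=0$. Consider the open subset on which $S$ is observable, $A$ is Hurwitz, and $\sup_\omega\|H(\mathrm j\omega)\|<1$. Read as ordinary realizations in the variables (12), its members give exactly the strictly passive and reciprocal behaviors with the given invariants (notes A2 and B2–B4). These are the parameters meant in the statement. For such behaviors, every vector is damped.

Divide $\Delta$ as evenly as possible into parts $m_1\ge\dots\ge m_n$. Let $c_k$ be the $k$th row of $C$, and let $O$ be the square matrix with rows $c_kA^l$, $0\le l<m_k$. If $\det O\neq0$, then the observability indices are the $m_k$. Assertion 1 then gives $\sigma_g\le\min(\zeta,\beta_g(\Delta))$.

For $m_k\ge1$, let $x_k$ be the column of $O^{-1}$ dual to the row $c_kA^{m_k-1}$. Since the parts differ by at most one, $CA^lx_k=0$ for $l\le m_k-2$. So $x_k,\dots,A^{m_k-1}x_k$ is a chain. Let $V$ hold the first $g$ of these chains. Then $\sigma_g\ge\operatorname{rank}[\Pi\ \ V]-\delta$.

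The matrix $V$ depends rationally on $S\in\mathcal P$. It therefore suffices to find one point with $\det O\ne0$ at which this rank is $\delta+\min(\zeta,\beta_g(\Delta))$. Take $A$ diagonal with distinct negative entries, $B=\Pi C^T$ and $D=0$. Reading from right to left, let the columns of $C$ be $m_1$ copies of $e_1$, then $m_2$ copies of $e_2$, and so on. Up to a permutation, $O$ is block diagonal with nonsingular Vandermonde blocks. The matrix $V$ spans the last $\beta_g(\Delta)$ coordinate directions, which gives the required rank. Scaling $C$ down also shows that the open set above is nonempty. ∎

## Appendix A. Realizations and the Bezoutian

**A1.** For a system matrix $S$, the quotient map $L:X\to X/\mathcal N$ defines an observable system matrix $S_o$ with $\hat LS=S_o\hat L$. It has the same behavior and transfer function as $S$, and its reachable subspace is $L\mathcal R$.

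The behaviors of system matrices are exactly the proper behaviors (1) [2, Lemma 1]. An observable realization of such a behavior has $\Delta$ states and observability indices $\ell_k$, and is unique up to a change of basis. Its functions $f_x$ are the strictly proper vectors $Q^{-1}r$ with $r$ polynomial. Since $Q$ is row reduced, these $r$ form the real column span of $\Phi$ (see [13, Chapter 6]). So the basis can be chosen to give $Qf_x=\Phi x$.

A change of basis $x\mapsto Jx$, accompanied by $M\mapsto JMJ^T$, preserves the gyration index.

**A2.** Let $S$ be observable with symmetric $H$, in the basis of note A1. The identity $H(w)-H(z)=(z-w)C(zI-A)^{-1}(wI-A)^{-1}B$ gives
$$\Phi(z)\,\mathrm{Bez}\,\Phi(w)^T=\Phi(z)(wI-A)^{-1}BQ(w)^T.$$
Since $\Phi(w)^T=(wI-A^T)^{-1}C^TQ(w)^T$, the matrix $\Pi=\mathrm{Bez}$ satisfies
$$\Pi(A^T)^kC^T=A^kB\qquad(k\ge0).$$
By observability, these equations determine $\Pi$ and imply $\operatorname{im}\Pi=\mathcal R$. For symmetric $\Pi$, they are equivalent to $\operatorname{gyr}(S,\Pi)=0$. In particular, $\zeta=\operatorname{codim}\mathcal R$.

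**A3.** Let $M$ be symmetric, and let $Y$ be a basis matrix of $\ker V^T$. Then $\left[\begin{smallmatrix}M&V\\V^T&0\end{smallmatrix}\right]$ has $\operatorname{rank}V+\pi(Y^TMY)$ positive eigenvalues and $\operatorname{rank}V+\nu(Y^TMY)$ negative eigenvalues [14].

## Appendix B. Networks and contractions

**B1.** Let $G$ be a contraction on $X_1\oplus X_0$. For each $x_1$, there is an $x_0$ with $x_0=G_{01}x_1+G_{00}x_0$. Indeed, $G_{00}^Th=h$ implies $G_{01}^Th=0$, so $\operatorname{im}G_{01}\subseteq\operatorname{im}(I-G_{00})$. Any such $x_0$ satisfies $|G_{11}x_1+G_{10}x_0|\le|x_1|$. Closing the loop on $X_0$ therefore defines a contraction on $X_1$.

**B2.** *In the variables (12), the behaviors of RLCTG networks with $p$ capacitors, $q$ inductors and at most $g$ gyrators are exactly the sets $\mathcal W(S)$, where $S$ is a contraction and $\operatorname{gyr}(S,\Sigma)\le g$ for some reflection $\Sigma$ of inertia $(p,q)$.*

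To see this, normalize the storage elements to unit value by transformers, and remove them. This leaves a static network with $p+q+n$ ports. Its wiring has an orthogonal scattering matrix, and each of its elements has a contractive one. By note B1, the static network has a contractive scattering matrix $S_0$.

For two solutions, Tellegen's theorem equates $i^T\check v-v^T\check i$ at the ports with the sum of the same expression over the elements. Resistors and transformers contribute zero, and each gyrator contributes a form of rank two. So $\operatorname{rank}(S_0-S_0^T)\le2g$.

A capacitor imposes $(v,i)=(x,-\dot x)$ on its port, and an inductor imposes $(i,v)=(x,-\dot x)$. The incident and reflected waves at the storage ports are thus $a$ and $\Sigma b$, where $\Sigma=\operatorname{diag}(I_p,-I_q)$. This is (4) with $S=\hat\Sigma S_0$, and $2\operatorname{gyr}(S,\Sigma)=\operatorname{rank}(S_0-S_0^T)$.

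Conversely, given $S$ and $\Sigma$, diagonalize $\Sigma$ orthogonally and put $S_0=\hat\Sigma S$. An orthogonal transformer separates the reducing subspace $\ker(I-S_0)$, which corresponds to open circuits. On its complement, the impedance $Z=(I+S_0)(I-S_0)^{-1}$ satisfies $Z+Z^T\ge0$ and
$$Z-Z^T=2(I-S_0)^{-1}(S_0-S_0^T)(I-S_0^T)^{-1}.$$
Realize the symmetric part of $Z$ by resistors and a transformer, and the skew part by at most $g$ gyrators and a transformer. Connect the two in series [7].

**B3.** If $I+A$ is nonsingular, put $J=(I+A)^{-1}$. Then (4) is the ordinary state-space system with matrix
$$\tilde S=\begin{bmatrix}J(A-I)&\sqrt2\,JB\\\sqrt2\,CJ&D-CJB\end{bmatrix}.$$
Stable $S$ correspond bijectively to $\tilde S$ with Hurwitz state matrix. With $z=(1+\xi)/(1-\xi)$, the transfer function and free responses of $\tilde S$ are $H(z)$ and $\sqrt2f_x(z)/(1-\xi)$.

The systems $S$ and $\tilde S$ have the same $\mathcal R$ and $\mathcal N$. They give each subspace $\mathcal V$ the same width, because $a,b\in\mathcal V$ if and only if $x,\dot x\in\mathcal V$. They also have the same gyration indices, because
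$$\tilde S\hat M-\hat M\tilde S^T=G(S\hat M-\hat MS^T)G^T,\qquad G=\begin{bmatrix}\sqrt2\,J&0\\-CJ&I\end{bmatrix}.$$

Conversely, suppose that an ordinary system satisfies $2x^T\dot x+|y|^2\le|u|^2$ for all $(x,u)$. Then $|b|^2+|y|^2\le|a|^2+|u|^2$. So $(x,u)\mapsto(a,u)$ is injective, hence bijective, and the system equals $\tilde S$ for a contraction $S$.

**B4.** The strict bounded-real lemma [15] states that if $S$ is stable and $\|H(z)\|<1$ for $|z|=1$, then $S^T\hat K_1S\le\theta\hat K_1$ for some $K_1>0$ and $0<\theta<1$. So $\|S\|<1$ in a suitable state basis. No minimality is required.

If $S$ is also minimal and $H$ is symmetric, then the basis can be chosen to make $S$ signature symmetric as well. This is a strict form of a classical result [10], [6, Theorem 7], and we include the argument.

By note A2, we may assume that $S\hat\Sigma=\hat\Sigma S^T$ for a signature matrix $\Sigma$. Then $K_2=\Sigma K_1^{-1}\Sigma$ satisfies the same inequality as $K_1$. The geometric mean $K$ of $K_1$ and $K_2$ is the largest symmetric matrix with $\left[\begin{smallmatrix}K_1&K\\K&K_2\end{smallmatrix}\right]\ge0$. The mean is symmetric in its arguments, and commutes with inversion, congruence and direct sums [16, Chapter 4]. Since
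$$\begin{bmatrix}\theta\hat K_1&S^T\hat KS\\S^T\hat KS&\theta\hat K_2\end{bmatrix}\ge0,$$
we obtain $S^T\hat KS\le\theta\hat K$. Also $\Sigma K^{-1}\Sigma=K$, so $K^{1/2}\Sigma K^{1/2}=\Sigma$. The change of basis $x\mapsto K^{1/2}x$ therefore gives $\|S\|<1$ and leaves $\Sigma$ unchanged.
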